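# A Threshold for Simultaneous False Discoveries in Hierarchical Varying Coefficient Models with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel Lasso for the varying coefficient (VC) model with hierarchical structure combines an overlapped group penalty on each predictor with a separate penalty on each interaction. In this paper, we ask how many irrelevant predictors it selects when it first selects one. We consider non-adaptive weights, $d$ independent standard Gaussian predictors with $\log d=n^{o(1)}$, a fixed number of relevant predictors, and a bandwidth $h\asymp n^{-\gamma}$ with $0<\gamma\le 1/4$. The answer depends on the ratio $\rho$ of the interaction penalty to the group penalty. For fixed $\rho>1$, the first irrelevant predictor enters alone. For fixed $\rho\in(0,1)$, all irrelevant predictors enter at exactly the same penalty level, and if $d\le h^{-1/2}$ none of them ever leaves. These statements hold with probability tending to one. The jump gives a rule for selecting predictors that needs neither an information criterion nor a variance estimate. For fixed $d$ and standardized weights, simultaneous entry persists under arbitrary correlation among the irrelevant predictors.

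**Keywords:** varying coefficient model; hierarchical structure; overlapped group Lasso; solution path; false discovery

## 1. Introduction

The varying coefficient model [1] with pairwise interactions has the form

$$Y=\sum_{j=1}^d X_j\beta_j(U)+\sum_{1\le j<k\le d}X_jX_k\phi_{jk}(U)+\varepsilon, \tag{1}$$

where $U$ is an index variable and the coefficients are unknown functions. The model is hierarchical if an interaction appears only together with both of its main effects. For the model without interactions, Wang and Xia [2] proposed the kernel Lasso (KLasso). Li, Li and Feng [3] extended it to (1) by means of overlapped groups, and studied selection consistency and oracle properties for fixed $d$.

Penalties of this kind have been studied extensively. Zhao et al. [4] introduced overlapping groups to express hierarchy; Radchenko and James [5] used them for nonlinear interaction models; Jenatton et al. [6] described the zero patterns they can produce; and Haris et al. [7] placed several proposals in one framework. For linear models, She et al. [8] bounded the prediction error and the selected model size when both penalty levels are sufficiently large, and Zhao and Leng [9] obtained estimation error bounds. These guarantees concern a well-chosen penalty level. They do not describe how selection fails when the level becomes too small.

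More is known about the ordinary Lasso path. Its variables generically enter one at a time [10], and Su et al. [11] showed that true and false variables are interspersed under independent Gaussian designs with linear sparsity. We know of no corresponding description of the false discoveries on a hierarchical path.

The estimator of [3] combines two features that make this question interesting. Any two irrelevant predictors are linked through the penalty on their interaction. In addition, each coefficient is a whole function, so the norms of the noise terms are nearly deterministic. In this paper, we show that the combination can produce exact ties. All results use non-adaptive weights and hold with probability tending to one. The first three assume independent Gaussian predictors, a fixed number of relevant ones, and the regularity conditions of Section 3.

Firstly, if the penalty ratio is a fixed $\rho\in(0,1)$, the first model containing an irrelevant predictor contains all of them, even when $d$ is much larger than $n$. Secondly, the threshold $\rho=1$ is sharp. Thirdly, if fewer than half of the predictors are relevant, the last model before the jump has no irrelevant predictor, and it has all relevant ones under a signal condition. Finally, for fixed $d$ and standardized weights, the irrelevant predictors may be arbitrarily correlated with one another.

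The proofs interpret the optimality conditions as load balancing on a random graph. For $\ell_\infty$ group norms, related flow and graph formulations were used for computation by Mairal et al. [12] and Hazimeh and Mazumder [13]. Linear load balancing on random graphs was studied by Hajek [14] and Anantharam and Salez [15]; here the loads are quadratic and the edges are dependent. The idea of calibrating a penalty by a jump in model size comes from the work on minimal penalties of Birgé and Massart [16] and Arlot and Massart [17].

Section 2 defines the estimator and the selection rule. Section 3 states the theorems, and Section 4 gives examples. Section 5 discusses open questions. All proofs are in Appendix A.

## 2. Modeling and Estimation

A *term* $e$ is a subset of $\{1,\dots,d\}$ of size one or two, written $j$ or $jk$. Let $W_{ie}=\prod_{j\in e}X_{ij}$, $\alpha_j=\beta_j$ and $\alpha_{jk}=\phi_{jk}$. A sample from (1) then satisfies

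$$Y_i=\sum_e W_{ie}\alpha_e(U_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

Put $K_{ti}=(nh)^{-1}K((U_t-U_i)/h)$. The vectors $(\alpha_e(U_t))_{t\le n}$ are estimated by a minimizer $\hat\theta$, over $\theta_e\in\mathbb R^n$, of

$$Q_\lambda(\theta)=\frac12\sum_{t,i}K_{ti}\Big(Y_i-\sum_eW_{ie}\theta_e(t)\Big)^2+\lambda J(\theta), \tag{2}$$

$$J(\theta)=\sum_{j}\Big(\sum_{e\ni j}\|\theta_e\|^2\Big)^{1/2}+\rho\sum_{j<k}\omega_{jk}\|\theta_{jk}\|.$$

This is criterion (5) of [3], divided by $2n$, with $\lambda_j^1=2n\lambda$ and $\lambda^2_{jk}=2n\rho\omega_{jk}\lambda$. We take $\omega_{jk}=1$ except in Theorem 4. The data-dependent weights recommended in [3] are not covered here.

Let $w_j=(\sum_{e\ni j}\|\hat\theta_e\|^2)^{1/2}$, and let $\widehat{\mathcal M}_\lambda=\{j:w_j>0\}$ be the set of selected predictors. The minimizer need not be unique, and our statements apply to every minimizer. The loss is strictly convex in the weighted fitted values, so all minimizers have the same *scores*

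$$g_e(t)=\sum_iK_{ti}W_{ie}\Big(Y_i-\sum_{e'}W_{ie'}\hat\theta_{e'}(t)\Big).$$

The optimality conditions are

$$g_j=\lambda u^j_j,\qquad g_{jk}=\lambda\big(u^j_{jk}+u^k_{jk}+\rho\omega_{jk}v_{jk}\big). \tag{3}$$

Here $u^j=(u^j_e)_{e\ni j}$ and $v_{jk}$ have norm at most one. Moreover, $u^j_e=\hat\theta_e/w_j$ if $w_j>0$, and $v_{jk}=\hat\theta_{jk}/\|\hat\theta_{jk}\|$ if $\hat\theta_{jk}\ne0$. Thus each interaction has an *excess*

$$a_{jk}=(\|g_{jk}\|-\rho\omega_{jk}\lambda)_+,$$

which must be shared between its two predictors. An equal split costs each of them $a_{jk}^2/4$ out of a capacity $\lambda^2$. If only one of them is selected, the other bears the full cost $a_{jk}^2$. This factor of four drives the results.

Let $S$ be the set of relevant predictors and $N$ its complement. The first false discovery occurs at

$$\lambda^*=\sup\{\lambda>0:\text{ some minimizer of }Q_\lambda\text{ selects a member of }N\},$$

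where $\sup\emptyset=0$. We also study the rule

$$\hat\lambda=\sup\{\lambda:|\widehat{\mathcal M}_\lambda|>d/2\},\qquad \hat S=\bigcup_{\lambda>\hat\lambda}\widehat{\mathcal M}_\lambda. \tag{4}$$

## 3. Theoretical Properties

The dimension $d$, the ratio $\rho$ and the coefficient functions may depend on $n$. We use the following conditions, whose constants do not depend on $n$.

**C1.** The observations are i.i.d., and the predictor vector is $\mathcal N(0,I_d)$ and independent of $(U,\varepsilon)$.

**C2.** $U$ has a density on $[0,1]$ that is bounded away from zero and infinity.

**C3.** For some $c>0$, $\mathrm E(\varepsilon\mid U)=0$, $\mathrm E(\varepsilon^2\mid U)\ge c$ and $\mathrm E(e^{c\varepsilon^2}\mid U)\le2$.

**C4.** The size $s=|S|\ge0$ is fixed, $d\ge s+2$, and $\alpha_e\equiv0$ unless $e\subset S$. The $\alpha_e$ are uniformly bounded and uniformly Lipschitz.

**C5.** $K$ is nonnegative, Lipschitz and supported on $[-1,1]$, with $K(0)>0$.

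**C6.** $h\asymp n^{-\gamma}$ with $0<\gamma\le1/4$, $\log d=n^{o(1)}$, and $\rho$ is bounded away from zero and infinity.

**Theorem 1.** *Suppose C1–C6 hold, $\rho<1$, and for some $c_0>0$*

$$(1-\rho)\min\{1,d(1-\rho)\}\ge n^{c_0}h^{1/2}. \tag{5}$$

*Then, with probability tending to one, $\lambda^*\asymp h^{-1/2}$ and the following hold.*

1. *For every $\lambda\in[(1-n^{-1})\lambda^*,\lambda^*)$, every minimizer has a nonzero main effect for every $j\in N$.*
2. *If $d\le h^{-1/2}$, the same is true for every $\lambda\in(0,\lambda^*)$.*

Every fixed $\rho\in(0,1)$ satisfies (5) for large $n$. The number of false predictors therefore jumps from $0$ to $d-s$ at a single point. Concentration of the noise would by itself suggest entry points that are close together; the theorem says that they are equal. No lower bound on the signals is needed. Part 2 includes the fixed-dimensional setting of [3].

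**Theorem 2.** *Suppose C1–C6 hold and $\rho\ge1+n^{c_0}h^{1/2}$ for some $c_0>0$. Then, with probability tending to one, there is $\lambda'\in(0,\lambda^*)$ such that every minimizer with $\lambda\in(\lambda',\lambda^*)$ selects exactly one member of $N$.*

For $d\ge h^{-1/2}$, Theorems 1 and 2 locate the transition within $n^{c_0}h^{1/2}$ of $\rho=1$, for every $c_0>0$. Next, we use the jump for variable selection.

**Theorem 3.** *Suppose the conditions of Theorem 1 hold and $d>2s$. Then the rule (4) satisfies $\mathrm P(\hat\lambda=\lambda^*,\ \hat S\subset S)\to1$. If, in addition, the $\beta_j$ have uniformly bounded second derivatives and*

$$\frac{\min_{j\in S}\|\beta_j\|_{L^2}^2}{h^4+(1-\rho)/(nh)}\to\infty, \tag{6}$$

*then $\mathrm P(\hat S=S)\to1$.*

Theorem 3 concerns the selection of predictors. It makes no claim about which interactions within $S$ are selected. The last theorem shows that the ties do not require the irrelevant predictors to be exchangeable.

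**Theorem 4.** *Let $d$ and $\rho\in(0,1)$ be fixed. Suppose C1–C6 hold, except that the predictors in $N$ have an arbitrary correlation matrix $\Gamma$, while remaining independent of those in $S$. Take $\omega_{jk}=(\mathrm EX_j^2X_k^2)^{1/2}$. Then, with probability tending to one, $\lambda^*\asymp h^{-1/2}$ and part 1 of Theorem 1 holds.*

The reason is that $\mathrm EX_j^2X_k^2=1+2\Gamma_{jk}^2\le3$, which is less than the factor of four found in Section 2.

## 4. Examples

### 4.1. Two Predictors

Let $d=2$. At $\theta=0$, write $x=\|g_1\|$, $y=\|g_2\|$ and $z=\|g_{12}\|$, with $x\ge y>0$. At $\lambda=x$, predictor 1 has no spare capacity. By (3), the zero fit is then optimal exactly when

$$y^2+(z-\rho x)_+^2\le x^2.$$

If the inequality is strict, predictor 1 enters alone at $\lambda=x$. If it fails, the path leaves zero at some $\lambda>x$. A predictor selected alone must have $\|g_j\|=\lambda$, so both predictors enter together.

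For pure noise in a linear model, $x,y,z$ fluctuate on their own scale, and both outcomes occur. In the VC model their ratios tend to one, so the outcome is decided by the sign of $1-\rho$.

### 4.2. Signal Strength

Table 1 lists three choices that satisfy (5) and (6).

**Table 1.** Sufficient signal sizes in Theorem 3, for any fixed $0<c<1/19$.

| $h$ | $1-\rho$ | Further restriction on $d$ | $\min_{j\in S}\Vert\beta_j\Vert_{L^2}$ |
|---|---|---|---|
| $n^{-1/5}$ | fixed in $(0,1)$ | none | $\gg n^{-2/5}$ |
| $n^{-4/19}$ | $n^ch^{1/4}$ | none | $\ge n^{-8/19+c}$ |
| $n^{-2/9}$ | $n^ch^{1/2}$ | $d\ge n^{1/9}$ | $\ge n^{-4/9+c}$ |

For small $c$, the last two rows allow signals below the estimation rate $n^{-2/5}$ in [2,3]. The last row comes within an arbitrarily small power of $n^{-4/9}$, the classical minimax rate for detecting a twice differentiable signal [18].

## 5. Conclusions and Future Works

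Under C1–C6, the hierarchical KLasso with common weights changes its behavior at $\rho=1$. Above this value, the first false discovery is a single predictor. Below it, the first false discovery is the whole set of irrelevant predictors, and the jump can be used to choose the penalty level.

The results are asymptotic, and no simulations are reported. The error terms are small powers of $h$, so convergence may be slow. For $d>h^{-1/2}$ we have proved that all irrelevant predictors enter together, but not that they remain for all smaller $\lambda$. Other open cases are the critical window around $\rho=1$, non-Gaussian predictors, and correlation between relevant and irrelevant predictors.

## Appendix A

Let $c,C$ denote positive constants, $D=|N|=d-s$, and $L=\log(nd)=n^{o(1)}$. We write $x\lesssim y$ or $x=\tilde O(y)$ if $|x|\le L^Cy$. A quantity is *negligible* if it is $O((nd)^{-C})$ for every $C$. From now on, $X_j$ and $W_e$ denote columns in $\mathbb R^n$, and $\circ$ is the entrywise product. We use three known inequalities.

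**(I)** Gaussian hypercontractivity [19]. A polynomial $V$ of degree at most four in jointly Gaussian variables satisfies $\|V\|_{L^p}\le(p-1)^2\|V\|_{L^2}$ for $p\ge2$. Taking $p=L^2$ gives $|V|\lesssim\|V\|_{L^2}$ outside an event of negligible probability.

**(II)** The Powers–Størmer inequality [20]. Positive semidefinite matrices satisfy $\|V^{1/2}-V_0^{1/2}\|_F^2\le\|V-V_0\|_{\rm tr}$, in the Frobenius and trace norms.

**(III)** Rudelson's inequality [21], in the form of [22, Theorem 5.48]. If $G$ has at most $D$ rows and at most $D$ columns, and its rows $G_l$ are independent with common second moment matrix $V$, then

$$\mathrm E\|G\|\le(D\|V\|)^{1/2}+C\big(\log(2D)\,\mathrm E\max_l\|G_l\|^2\big)^{1/2}.$$

By C2, C3 and Chernoff bounds, the following hold with probability tending to one. First, $\max_i|\varepsilon_i|\le L$ and $\sum_i\varepsilon_i^2\le Cn$. Second, for a small constant $c_K$ depending on $K$, every subinterval of $[0,1]$ of length $c_Kh$ contains $\asymp nh$ of the $U_i$, and the corresponding $\varepsilon_i^2$ sum to at least $cnh$. Unless stated otherwise, we condition on such a value of $(U_i,\varepsilon_i)_{i\le n}$. Then $f_t=\sum_iK_{ti}\asymp1$ and $\sum_tK_{ti}\le C$.

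Round $U_t$ down to a multiple $\bar U_t$ of $h^{7/4}$, and define

$$R_{ti}=\frac1{nh}K\Big(\frac{\bar U_t-U_i}h\Big)\varepsilon_i,\qquad \Sigma=RR^\top,\qquad m=\operatorname{tr}\Sigma,\qquad z_e=RW_e.$$

Then

$$m\asymp h^{-1},\quad \operatorname{tr}\Sigma^2\ge ch^{-1},\quad \|R\|\lesssim1,\quad \max_i\sum_tR_{ti}^2\lesssim(nh)^{-1},\quad \operatorname{rank}R\le Ch^{-7/4}. \tag{A1}$$

The lower bounds hold because $\Sigma_{tt'}\ge c/(nh)$ when $|U_t-U_{t'}|\le c_Kh$. The bound on $\|R\|$ follows from its absolute row and column sums. We also put $F=\operatorname{diag}(f_t)$ and $\bar\alpha_e(t)=\sum_iK_{ti}\alpha_e(U_i)$. Note that $(nh)^{-1/2}\le Ch^{3/2}$ by C6.

For a given minimizer, let

$$A=N\cap\widehat{\mathcal M}_\lambda,\qquad B=N\setminus A,\qquad S_1=S\cap\widehat{\mathcal M}_\lambda,\qquad \ell_j=\|g_j\|^2+\sum_{k\in S_1}a_{jk}^2\quad(j\in N).$$

Let $M$ be the matrix indexed by $N$ with zero diagonal and off-diagonal entries $a_{jk}^2$. Let $M_A$ be its principal submatrix on $A$.

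**Lemma A1.** *For any data and any minimizer,*

$$A\neq\emptyset\ \Longrightarrow\ \lambda^2\le\max_{j\in A}\ell_j+\tfrac14\|M_A\|, \tag{A2}$$

$$B\ne\emptyset\ \Longrightarrow\ \lambda^2\ge\min_{j\in B}\ell_j+\frac1{|B|}\sum_{j\in B}\Big(\sum_{k\in A}M_{jk}+\frac14\sum_{k\in B}M_{jk}\Big). \tag{A3}$$

**Proof.** Put $p_{jk}=\lambda\|u^j_{jk}\|$. By (3), $p_{jk}+p_{kj}\ge a_{jk}$ and

$$\|g_j\|^2+\sum_{k\ne j}p_{jk}^2\le\lambda^2,\qquad\text{with equality if }w_j>0. \tag{A4}$$

If $w_j>0$, then

$$p_{jk}=a_{jk}\frac{w_k}{w_j+w_k}. \tag{A5}$$

Indeed, both sides vanish if $w_k=0$. They also vanish if $w_k>0$ and $\hat\theta_{jk}=0$. Otherwise (3) gives $a_{jk}=\lambda\|\hat\theta_{jk}\|(w_j^{-1}+w_k^{-1})$, which yields (A5).

Multiply the equality in (A4) by $w_j$ and sum over $j\in A$. The main effects and the pairs meeting $S$ contribute at most $\sum_{j\in A}w_j\ell_j$. The pairs inside $A$ contribute

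$$\sum_{j<k}\frac{w_jw_k}{w_j+w_k}M_{jk}\le\frac14\sum_{j,k\in A}\sqrt{w_jw_k}\,M_{jk}\le\frac14\|M_A\|\sum_{j\in A}w_j.$$

This proves (A2).

If $j\in B$ and $k$ is selected, then $p_{kj}=0$, so $p_{jk}\ge a_{jk}$. If $j,k\in B$, then $p_{jk}^2+p_{kj}^2\ge a_{jk}^2/2$. Averaging (A4) over $B$ proves (A3). □

**Lemma A2.** *Suppose C1–C6 hold, and let $\bar\lambda=2\sqrt m/\min(1,\rho)$. With probability tending to one, the following hold uniformly over terms, penalty levels and minimizers.*

*(a) $\|z_e\|=\sqrt m+\tilde O(1)$.*

*(b) $\sqrt m-\tilde O(1)\le\lambda^*\le(\sqrt m+\tilde O(1))/\min(1,\rho)$.*

*(c) If $(1-n^{-1})\lambda^*\le\lambda\le\bar\lambda$ and $e\not\subset S$, then $\|g_e-z_e\|\lesssim h^{1/4}$. If $\lambda^*<\lambda\le\bar\lambda$ and $j\in S$ is not selected, then $\|g_j-z_j-\bar\alpha_j\|\lesssim h^{1/4}$.*

*(d) If $d\le h^{-1/2}$, $\lambda\le\bar\lambda$ and $e\not\subset S$, then $\|g_e\|\le\sqrt m+\tilde O(1)$. If also $\hat\theta_e=0$, then $\|g_e\|=\sqrt m+\tilde O(1)$.*

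**Proof.** The entries of $W_e$ are independent and centered, with unit variance and bounded fourth moment. Hence $\|z_e\|^2$ has mean $m$ and variance at most $C\operatorname{tr}\Sigma^2\lesssim m$. Part (a) follows from (I) and a union bound.

Since $\mathrm EW_{ie}W_{ie'}=1\{e=e'\}$, the same argument gives, for all $t,e,e'$,

$$\Omega_{ee'}(t):=\sum_iK_{ti}W_{ie}W_{ie'}=f_t1\{e=e'\}+\tilde O\big((nh)^{-1/2}\big), \tag{A6}$$

$$\sum_iK_{ti}W_{ie}\sum_{e'\subset S}W_{ie'}\{\alpha_{e'}(U_i)-\alpha_{e'}(U_t)\}=\bar\alpha_e(t)-f_t\alpha_e(U_t)+\tilde O\big(h(nh)^{-1/2}\big),$$

$$\sum_iK_{ti}W_{ie}\varepsilon_i=z_e(t)+\tilde O\big(h^{3/4}(nh)^{-1/2}\big).$$

The last line uses the Lipschitz property of $K$. Identify $\alpha_e$ with $(\alpha_e(U_t))_t$, and let $T=\sum_e\|\hat\theta_e-\alpha_e\|$. Substitution into the definition of $g_e$ gives

$$g_e+F\hat\theta_e=z_e+\bar\alpha_e+r_e,\qquad r:=\max_e\|r_e\|\lesssim h^{1/4}+(nh)^{-1/2}T. \tag{A7}$$

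For $e\subset S$, we have $\|g_e\|\le C\lambda$ and $\|\bar\alpha_e-F\alpha_e\|\le C\sqrt n\,h$. Therefore

$$\|\hat\theta_e-\alpha_e\|\le C(\lambda+\sqrt n\,h+\sqrt m+r).$$

For $e\not\subset S$, we use the fact that $\hat\theta_e$ is a nonnegative multiple of $g_e$, by (3). This gives

$$\max(\|g_e\|,\|F\hat\theta_e\|)\le\|g_e+F\hat\theta_e\|\le\|z_e\|+r. \tag{A8}$$

Let $\nu$ count the terms with $e\subset S$ or $\hat\theta_e\ne0$. Then $T\le C\{\lambda+\sqrt n\,h+\nu(\sqrt m+r)\}$. If $\nu\le h^{-1}$, then $\nu(nh)^{-1/2}\le Ch^{1/2}$, so (A7) yields

$$r\lesssim h^{1/4}+h^{3/2}\lambda+\nu h. \tag{A9}$$

Part (d) follows from (A7)–(A9), since $\nu\le d^2$.

For $\lambda>\lambda^*$ we have $\nu\le C$. Thus $\|g_e-z_e-\bar\alpha_e\|\lesssim h^{1/4}+h^{3/2}\lambda$ whenever $\hat\theta_e=0$. This proves (c) for $\lambda>\lambda^*$. Since $\|g_j\|\le\lambda$ for $j\in N$, it also proves the lower bound in (b). Note that $\lambda^*<\infty$, because zero is the only minimizer for large $\lambda$.

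By convex duality, the array of residuals weighted by $\sqrt{K_{ti}}$ is the projection of $y=(\sqrt{K_{ti}}\,Y_i)_{t,i}$ onto $\lambda\mathcal K$. Here $\mathcal K$ is a closed convex set that contains zero and does not depend on $\lambda$. The projection equals $\lambda\Pi_{\mathcal K}(y/\lambda)$, so its values at $\lambda$ and $\lambda'$ differ by at most $2\|y\|\,|\lambda-\lambda'|/\lambda'$. We have $\|y\|^2\lesssim n$ and $\Omega_{ee}(t)\le C$. The Cauchy–Schwarz inequality then gives

$$\|g_e(\lambda)-g_e(\lambda')\|\lesssim\sqrt n\,|\lambda-\lambda'|/\lambda'. \tag{A10}$$

Letting $\lambda'\downarrow\lambda^*$, we obtain $\|g_e-z_e\|\lesssim h^{1/4}+h^{3/2}\lambda$ for $e\not\subset S$ and $\lambda\in[(1-n^{-1})\lambda^*,\lambda^*]$.

This interval contains a $\lambda$ at which some minimizer has $A\ne\emptyset$. By (A2), some $e\not\subset S$ must then satisfy $\|g_e\|\ge\min(1,\rho)\lambda$. This proves the upper bound in (b), and hence the rest of (c). □

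**Lemma A3.** *Suppose C1–C6 hold. With probability tending to one, the following is true. If a minimizer at $\lambda'$ selects exactly $S'\subset S$, then for every $\lambda>\lambda'$ and $j\notin S'$ we have $\|g_j\|<\lambda$, and no minimizer at $\lambda$ selects $j$. In particular, $A\ne\emptyset$ for every minimizer at every $\lambda<\lambda^*$.*

**Proof.** Let $\hat\theta,g,u,v$ refer to the given minimizer at $\lambda'$. Let $\tilde\theta$ minimize $Q_\lambda$ over arrays supported on the terms $e\subset S'$, and let $\tilde g$ be its scores. On this subspace the loss is $c$-strongly convex by (A6), and $J$ is $C$-Lipschitz. Comparing the two minimization problems gives

$$c\|\tilde\theta-\hat\theta\|^2\le(\lambda-\lambda')\{J(\hat\theta)-J(\tilde\theta)\},$$

so $\|\tilde\theta-\hat\theta\|\le C(\lambda-\lambda')$. By (A6) again, $\|\tilde g_e-g_e\|\le\eta(\lambda-\lambda')$ for all $e\not\subset S'$, where $\eta=o(1)$.

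We now verify (3) for $\tilde\theta$. For terms inside $S'$, use the subgradients of the restricted problem. For the other terms, set

$$\lambda\tilde u^j_j=\tilde g_j,\qquad \lambda\tilde u^j_{jk}=\lambda'u^j_{jk},\qquad \lambda\tilde v_{jk}=\lambda'v_{jk}+\frac{\tilde g_{jk}-g_{jk}}{\rho\omega_{jk}}.$$

If $j\in S'$ and $k\notin S'$, then $u^j_{jk}=0$, so the subgradients of the groups in $S'$ remain valid. Also $\|\tilde v_{jk}\|\le1$. For $j\notin S'$,

$$\lambda\|\tilde u^j\|\le\lambda'+\eta(\lambda-\lambda')<\lambda.$$

Thus $\tilde\theta$ is a global minimizer, and $\|\tilde g_j\|<\lambda$ for $j\notin S'$.

Any minimizer $\theta$ at $\lambda$ has scores $\tilde g$, so $\langle\tilde g,\theta\rangle=\lambda J(\theta)$. Insert the decomposition (3) with $\tilde u,\tilde v$. The Cauchy–Schwarz inequality forces group $j$ of $\theta$ to vanish whenever $\|\tilde u^j\|<1$. □

The last lemma describes the graph of excesses for large $d$, where individual edge weights need not concentrate. Let $\xi=\|\Sigma^{1/2}Z\|$ with $Z\sim\mathcal N(0,I_n)$, and put

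$$\psi(x)=\mathrm E(\xi-x)_+^2.$$

Let $H(x)$ be the matrix indexed by $N$ with zero diagonal and off-diagonal entries $(\|z_{jk}\|-x)_+^2$. By (I), $\xi=\sqrt m+\tilde O(1)$ outside a negligible event. In particular,

$$\psi(x)\ge\tfrac12(\sqrt m-L^C-x)_+^2. \tag{A11}$$

**Lemma A4.** *Suppose C1–C6 hold and $d>h^{-1/2}$. Let $x$ depend only on $(U_i,\varepsilon_i)_{i\le n}$, with $|x|\le n$ and $\Delta_x:=D\psi(x)\ge h^{-1/2}$. Then*

*(a) $\psi(x\pm\delta)=\{1+\tilde O(h^{1/16})\}\psi(x)$ whenever $0\le\delta\lesssim h^{1/16}$.*

*Moreover, with probability tending to one,*

*(b) $\max_e(\|z_e\|-x)_+^2=o(\Delta_x)$;*

*(c) all row sums of $H(x)$ equal $(1+o(1))\Delta_x$, uniformly;*

*(d) $\|H(x)-\psi(x)\mathbf 1\mathbf 1^\top\|=o(\Delta_x)$.*

**Proof.** *Part (a).* After a rotation, $\xi^2=\sum_i\mu_iZ_i^2$, where $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $\Sigma$. Let $q$ count the eigenvalues exceeding a small constant $\mu_0$. We have $\operatorname{tr}\Sigma^2\le\mu_0m+q\mu_1^2$ and $q\mu_0\le m$. Hence (A1) gives $h^{-1}\lesssim q\le Ch^{-1}$.

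Multiply $Z_1,\dots,Z_q$ by $1+\eta$, where $\eta=6\delta\sqrt m/(\mu_0q)$. Call the resulting vector $Z'$ and the corresponding norm $\xi'$. Outside a negligible event, $\xi\le2\sqrt m$ and $\sum_{i\le q}Z_i^2=q+\tilde O(\sqrt q)$. In that case $\xi'^2-\xi^2\ge\eta\mu_0q$, so $\xi'\ge\xi+\delta$. In the same case, the log density ratio of $Z'$ to $Z$, evaluated at $Z'$, is

$$-q\log(1+\eta)+(\eta+\eta^2/2)\sum_{i\le q}Z_i^2=\tilde O(\eta\sqrt q+\eta^2q)=\tilde O(\delta).$$

A change of measure gives $\psi(y-\delta)\le\{1+\tilde O(\delta)\}\psi(y)$ up to a negligible term, for $y=x$ and $y=x+\delta$. Here and below, negligible events contribute negligibly to moments, by the Cauchy–Schwarz inequality. Such terms are absorbed because $\psi(x)\ge1/d$. Since $\psi$ is decreasing, (a) follows.

*Part (b).* Write $\psi=\psi(x)$ and $H=H(x)$. Outside a negligible event, the maximum in (b) is at most

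$$\bar H=\{(\sqrt m-x)_++L^C\}^2.$$

By (A11), $\bar H\lesssim1+\psi\lesssim h^{1/2}\Delta_x$. This proves (b). In the rest of the proof we truncate the entries of $H$ at $\bar H$, which changes $H$ only on a negligible event.

*Conditional moments.* Let $y$ be $X_j\circ X_j-\mathbf 1$, or $X_j\circ X_k$ with $j\ne k$. By (A1),

$$\mathrm E\|R\operatorname{diag}(y)R^\top\|_F^2\le C\sum_i\Big(\sum_tR_{ti}^2\Big)^2\lesssim\frac1{nh^2}\le Ch^2.$$

Apply (I) to each entry and use the rank bound in (A1). Outside a negligible event, all these matrices satisfy

$$\|R\operatorname{diag}(y)R^\top\|_{\rm tr}\lesssim h^{-7/8}h=h^{1/8}. \tag{A12}$$

Take distinct $j,k,l\in N$, and fix $X_j,X_k$ satisfying (A12). As a function of $X_l$, the vector $(z_{jl},z_{kl})$ is centered Gaussian. Its covariance $V$ is within $\tilde O(h^{1/8})$ of $V_0=\operatorname{diag}(\Sigma,\Sigma)$ in trace norm.

Apply $V^{1/2}$ and $V_0^{1/2}$ to the same standard Gaussian vector. By (II) and (I), this couples $(\|z_{jl}\|,\|z_{kl}\|)$ with two independent copies of $\xi$, at distance $\tilde O(h^{1/16})$ outside a negligible event. The same argument applies to a single vector $z_{jl}$. By (a),

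$$\mathrm E(H_{jl}\mid X_j)=\{1+\tilde O(h^{1/16})\}\psi,\qquad \mathrm E(H_{jl}H_{kl}\mid X_j,X_k)=\{1+\tilde O(h^{1/16})\}\psi^2. \tag{A13}$$

The coupling also shows that the truncation affects these moments only negligibly.

*Part (c).* Given $X_j$, the entries of row $j$ are independent and bounded by $\bar H\lesssim h^{1/2}\Delta_x$. By Bernstein's inequality, a deviation of their sum by $h^{1/8}\Delta_x$ from its conditional mean has negligible probability. Now use (A13) and a union bound.

*Part (d).* Put $G=H-\psi(\mathbf 1\mathbf 1^\top-I_D)$, which has zero diagonal. For $I\subset N$, let $G^I$ retain the block with rows in $I$ and columns in $N\setminus I$, and be zero elsewhere. Then $G$ is four times the average of $G^I$ over all $I$. Hence $\mathrm E\|G\|\le4\max_I\mathrm E\|G^I\|$.

Fix $I$ and condition on the predictors in $N\setminus I$, assumed to satisfy (A12). The rows of the block are i.i.d. By (A13), their second moment matrix $V$ has off-diagonal entries $\tilde O(h^{1/16}\psi^2)$ and diagonal entries at most $2\bar H\psi+\psi^2$. Therefore $D\|V\|\lesssim h^{1/16}\Delta_x^2$.

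By the proof of (c), outside a negligible event every row of $G$ has squared norm at most

$$2\bar H\Delta_x+D\psi^2\lesssim h^{1/2}\Delta_x^2.$$

Apply (III) conditionally and then take expectations, using Jensen's inequality. This gives $\mathrm E\|G\|\lesssim h^{1/32}\Delta_x$. Markov's inequality and $\psi=o(\Delta_x)$ prove (d). □

**Proof of Theorem 1.** Put $\tau=1-\rho$. Lemma A2(b) gives $\lambda^*\asymp h^{-1/2}$, and Lemma A3 gives $A\ne\emptyset$ for $\lambda<\lambda^*$. It suffices to prove $B=\emptyset$ in the stated ranges. Indeed, a selected $j\in N$ with $\hat\theta_j=0$ would have $g_j=0$ by (3), contrary to Lemma A2(a), (c) and (d).

*Case 1: $d\le h^{-1/2}$.* Let $\lambda<\lambda^*$, put $b=(\sqrt m-\rho\lambda)_+$, and suppose $B\ne\emptyset$. Every term in (A3) contains a member of $B$, so its estimate is zero. Lemmas A1 and A2(d), together with $d\le C\sqrt m$, give

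$$\lambda^2\le m+\Big(|S_1|+\frac{|A|-1}4\Big)b^2+\tilde O(\sqrt m+db),$$

$$\lambda^2\ge m+\Big(|S_1|+|A|+\frac{|B|-1}4\Big)b^2-\tilde O(\sqrt m+db).$$

The coefficients of $b^2$ differ by $(3|A|+|B|)/4\ge cd$. Thus $db^2\lesssim\sqrt m+db$, which implies $db^2+db\lesssim\sqrt m$.

The first inequality now gives $\lambda\le\sqrt m+\tilde O(1)$. By (5), $\tau\sqrt m\ge cn^{c_0}$, so $b\ge\tau\sqrt m/2$. It follows that $d\tau^2\lesssim h^{1/2}$, which contradicts (5).

*Case 2: $d>h^{-1/2}$.* Let $\lambda_0>0$ be the unique solution of

$$\lambda_0^2=m+\Delta/4,\qquad \Delta=D\psi(\rho\lambda_0).$$

We claim that $\Delta\ge\tau m$. Otherwise $\lambda_0\le(1+\tau/8)\sqrt m$, and (A11) gives $\Delta\ge D\tau^2m/4$. This exceeds $\tau m$ because $D\tau\to\infty$. The claim and (5) give $\Delta\ge cn^{c_0}\sqrt m$.

Since $D\psi(2\sqrt m)$ is negligible, $\lambda_0\le\bar\lambda$. Thus $\Delta\le Cm=o(D\psi(0))$. We may therefore define $0<\lambda_-<\lambda_0<\lambda_+\le\bar\lambda$ by

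$$D\psi(\rho\lambda_-)=3\Delta/2,\qquad D\psi(\rho\lambda_+)=\Delta/2.$$

Put $\delta=h^{1/16}$, and apply Lemma A4 at the four thresholds $\rho\lambda_--2\delta$, $\rho\lambda_-+\delta$ and $\rho\lambda_+\pm\delta$. By part (a) of that lemma, the shifts change $\psi$ by a factor $1+o(1)$. In the range of Lemma A2(c), we have entrywise

$$H(\rho\lambda+\delta)\le M\le H(\rho\lambda-\delta).$$

If also $\lambda\ge\lambda_--\delta$, Lemmas A2 and A4(b) give $\ell_j=m+o(\Delta)$ for all $j\in N$. Recall that the spectral norm is monotone on entrywise nonnegative matrices.

We first locate $\lambda^*$. If $\lambda^*>\lambda_+$, take $\lambda>\lambda_+$ just below $\lambda^*$. Then (A2) gives

$$\lambda^2\le m+\Delta/8+o(\Delta)<\lambda_0^2,$$

which is impossible. If $\lambda^*<\lambda_-$, then $B=N$ at $\lambda_-$, and (A3) gives

$$\lambda_-^2\ge m+3\Delta/8-o(\Delta)>\lambda_0^2,$$

which is also impossible. Hence $\lambda_-\le\lambda^*\le\lambda_+$.

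Now let $\lambda\in[(1-n^{-1})\lambda^*,\lambda^*)$. Since $\lambda^*/n<\delta$,

$$H(\rho\lambda_++\delta)\le M\le H(\rho\lambda_--2\delta).$$

Put $\pi=|A|/D$. By (A2) and Lemma A4(d),

$$\lambda^2-m\le\tfrac38\pi\Delta+o(\Delta).$$

Suppose $B\ne\emptyset$. In (A3), replace $M$ by its lower bound $H(\rho\lambda_++\delta)$. The expression in parentheses is then the full row sum minus three quarters of the sum over $B$. Lemma A4(c) and (d) give

$$\lambda^2-m\ge\frac\Delta2\Big\{1-\frac34(1-\pi)\Big\}-o(\Delta)=\frac38\pi\Delta+\frac\Delta8-o(\Delta).$$

The last two bounds contradict each other, so $B=\emptyset$. □

**Proof of Theorem 2.** By Lemma A2(b), $\lambda^*=\sqrt m+\tilde O(1)$. For $\lambda$ just below $\lambda^*$, Lemma A2(a) and (c) show that $a_{jk}=0$ whenever $j\in N$. By (A4) and (A5), every selected $j\in N$ then has $\|g_j\|=\lambda$. Lemma A3 shows that at least one such $j$ exists.

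Suppose that at least two are selected along a sequence $\lambda\uparrow\lambda^*$. By (A10), there are distinct $j,k\in N$ with $\|g_j(\lambda^*)\|=\|g_k(\lambda^*)\|=\lambda^*$.

Condition also on the predictors in $S$, and consider (2) restricted to the terms in $S$. Its score for $j\in N$ has the form $\tilde R(\lambda)X_j$. The matrix $\tilde R(\lambda)$ is continuous in $\lambda$ and does not depend on the predictors in $N$. Define

$$\Lambda_j=\sup\{\lambda>0:\|\tilde R(\lambda)X_j\|\ge\lambda\}.$$

For $\lambda\ge\lambda^*$, the restricted and unrestricted scores agree. The strict inequality in Lemma A3 therefore gives $\Lambda_j=\Lambda_k=\lambda^*>0$.

However, the $\Lambda_j$ are conditionally independent and have no positive atoms. Indeed, $\Lambda_j=\lambda>0$ forces $\|\tilde R(\lambda)X_j\|=\lambda$, which has probability zero for each fixed $\lambda$. Thus such a tie has probability zero. □

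**Proof of Theorem 3.** Above $\lambda^*$, at most $s<d/2$ predictors are selected. Just below it, at least $d-s>d/2$ are selected, by Theorem 1. Hence $\hat\lambda=\lambda^*$ and $\hat S\subset S$.

Suppose $j\in S$ is not selected at $\lambda=\lambda^*+1$. Since $\|g_j\|\le\lambda$, Lemma A2(b) and (c) give

$$\|z_j+\bar\alpha_j\|^2\le m/\rho^2+\tilde O(\sqrt m).$$

The inner product $\langle z_j,\bar\alpha_j\rangle$ is centered Gaussian with standard deviation at most $\|R\|\|\bar\alpha_j\|$. With probability tending to one, therefore,

$$\|z_j+\bar\alpha_j\|^2\ge m+\tfrac12\|\bar\alpha_j\|^2-\tilde O(\sqrt m).$$

Using (5), we conclude that

$$\|\bar\alpha_j\|^2\le C(1-\rho)/h. \tag{A14}$$

On the other hand, Taylor's formula gives

$$|\bar\alpha_j(t)-f_t\beta_j(U_t)|\le C\big(h|\beta_j'(U_t)|+h^2\big).$$

The interpolation inequality $\|\beta'\|_{L^2}^2\le C\|\beta\|_{L^2}(\|\beta\|_{L^2}+\|\beta''\|_{L^2})$ gives $\|\beta_j'\|^2_{L^2}\le C\|\beta_j\|_{L^2}$. Now regard the $U_t$ as random again. By Markov's inequality and (6),

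$$\|\bar\alpha_j-F\alpha_j\|=o_p(\sqrt n\,\|\beta_j\|_{L^2}).$$

Since $\beta_j$ is bounded and $n\|\beta_j\|^2_{L^2}\to\infty$, Chebyshev's inequality gives $\sum_t\beta_j(U_t)^2\ge cn\|\beta_j\|_{L^2}^2$ with probability tending to one. Hence $\|\bar\alpha_j\|^2\ge cn\|\beta_j\|^2_{L^2}$. By (6), this contradicts (A14). □

**Proof of Theorem 4.** Put $\omega_j=1$ for main effects. Redefine $z_e(t)=\sum_iK_{ti}W_{ie}\varepsilon_i$, without rounding, and

$$m=\sum_{t,i}K_{ti}^2\,\mathrm E(\varepsilon_i^2\mid U_i)\asymp h^{-1}.$$

Condition only on the $U_i$. The variables $W_{ie}\varepsilon_i$ are independent and centered, with variances $\omega_e^2\,\mathrm E(\varepsilon_i^2\mid U_i)$ and bounded fourth moments. The matrix $(K_{ti})$ has bounded spectral norm. Thus $\|z_e\|^2$ has mean $\omega_e^2m$ and variance $O(m)$, and $\|z_e\|=\omega_e\sqrt m\,(1+o_p(1))$.

The identity $\mathrm EW_{ie}W_{ie'}=1\{e=e'\}$ still holds whenever $e'\subset S$, and $\Omega_{ee}(t)\le C$ still holds for all $e$. Together with $\|z_e\|\le C\sqrt m$, these are the facts needed for (A7) and (A9) at $\lambda>\lambda^*$, for (A10), and for Lemma A3. The argument for Lemma A2(b) and (c) therefore gives $\lambda^*\asymp\sqrt m$ and

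$$\|g_e\|=\omega_e\sqrt m+o(\sqrt m),\qquad e\not\subset S,\quad \lambda\in[(1-n^{-1})\lambda^*,\lambda^*).$$

In this interval $A\ne\emptyset$. With $b=(\sqrt m-\rho\lambda)_+$, we have $a_{jk}=\omega_{jk}b+o(\sqrt m)$ for $j\in N$. Here $\omega_{jk}=1$ for $k\in S$, and $1\le\omega_{jk}^2\le3$ for $k\in N$. If $B\ne\emptyset$, Lemma A1 gives

$$m+(|S_1|+|A|)b^2-o(m)\le\lambda^2\le m+\Big(|S_1|+\frac34(|A|-1)\Big)b^2+o(m).$$

Hence $b=o(\sqrt m)$ and $\lambda\le(1+o(1))\sqrt m$. But then $b\ge(1-\rho-o(1))\sqrt m$, a contradiction. So $B=\emptyset$. The main effects in $N$ are nonzero because their scores are nonzero. □
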